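\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{var}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fR}{\mathfrak{R}}
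\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lone}[1]{\lVert#1\rVert_1}
\newcommand{\ltwo}[1]{\lVert#1\rVert_2}
\newcommand{\lmax}[1]{\lVert#1\rVert_{\max}}
\newcommand{\emp}[1]{\lVert#1\rVert_n}

\title{The limits of taming heavy-tailed features\\ in sparse logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study logistic regression with an $s$-sparse coefficient vector of $\ell_1$-norm at most $L$, when the $d$ features are centered, have covariance at least the identity, and each have fourth moment at most $R>1$. Zhu and Zhou stated that elementwise shrinkage attains the Euclidean rate $(s\log d/n)^{1/2}$ in this model when $s^2\log d/n$ is small. We show that no estimator does, even for a known isotropic design. For $s$ of order $\log^2n$, $d\ge4s$ and $\log d=n^{o(1)}$, the minimax risk is $\min\{1,n^{-1/2}e^{\Gamma\sqrt s}\}$ up to a factor $n^{o(1)}$, with an explicit $\Gamma$. For $s\gg\log^2n$ and $s\log d=n^{o(1)}$, it is of order $1/\log n$, and elementwise shrinkage attains this order. If the largest eigenvalue of the covariance is left unrestricted, the risk in the latter regime is asymptotically $\frac{\sqrt2-1}{2}L^2(R-1)^{1/2}/\log n$, and flipping the labels with any fixed known probability in $(0,1/2)$ exactly doubles it. Finally, suppose that each feature has a bounded exponential moment of order $\theta$ and that $n/\log d$ exceeds a power of $s$. Then the usual rate is attainable if and only if $\theta>L$ for clean labels, and $\theta>2L$ for flipped labels.
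\end{abstract}

\section{Introduction}

When a data set has thousands of features, it is easy to inspect the tails of each one and practically impossible to inspect the tails of all their linear combinations. Guarantees that need only coordinatewise moments are therefore attractive. Two questions follow. Do such moments suffice to estimate a sparse logistic model at the light-tailed rate? If they do not, what is the best accuracy that they allow?

For linear problems, a few moments go a long way. \citet{Cat12} showed that a finite variance suffices to estimate a mean with sub-Gaussian deviations, and \citet{FWZ21} showed that shrinking the data recovers light-tailed rates in sparse linear regression and low-rank matrix recovery. \citet{ZZ21} carried shrinkage over to generalized linear models. Their high-dimensional theorem assumes coordinatewise fourth moments, restricted eigenvalue bounds on the covariance, a bounded $\ell_1$-norm of the coefficients and small $s^2\log d/n$. It asserts the rate $(s\log d/n)^{1/2}$ for the $\ell_1$-penalized maximum likelihood estimator (MLE) on elementwise shrunk features. What sets this statement apart is that the curvature of the likelihood is deduced from the covariance and the marginals alone. By comparison, \citet{NRW12} use sub-Gaussian tails in all directions, \citet{KSS10} assume restricted eigenvalues of the Fisher information, and the convergence theory of \citet{ZZZ26} for heavy-tailed designs rests on a restricted curvature condition for the population score.

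Our main message is that the covariance and a few marginal moments do not control this curvature. All the variance in one direction can come from rare observations whose labels are nearly deterministic. Such observations count fully in the covariance matrix and say almost nothing about the coefficients. Consequently the high-dimensional theorem of \citet{ZZ21} is false for logistic regression, and changing the estimator does not repair it. With isotropic features and sparsity a large enough multiple of $\log^2n$, every estimator has worst-case error of order at least $1/\log n$. We also determine what is true in its place: the exponent of the minimax risk as the sparsity crosses the scale $\log^2n$, the order of the risk beyond that scale, and, when the largest eigenvalue of the covariance is unrestricted, its exact constant.

It is well known that the flat tails of the sigmoid can make logistic regression hard. \citet{HKL14} use them to rule out fast excess-risk rates with polynomial dependence on the radius of the parameter set. \citet[Proposition 7]{RVS26} prove a lower bound for estimation that is exponential in the radius for bounded features. \citet{CLM24} point out that exponential dependence on the signal strength is unavoidable for general sub-Gaussian designs, in contrast with Gaussian ones (see also \citet{HM24} and \citet{CM26}). In these results the difficulty grows with the signal strength. Here the signal strength and the scale of the features are fixed, the logit has a bounded fourth moment, and the difficulty grows with the sparsity alone. Rare spikes in the design were used by \citet{LM17} to defeat basis pursuit. Our spikes are correlated across features, and they defeat every procedure.

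Section 2 defines the model. Section 3 gives the lower bounds, then the upper bounds in the sparse and saturated regimes, and then the tail condition under which the usual rate returns. Section 4 evaluates the construction in one concrete case. All proofs are in Section 5.

\section{Problem setup}

Let $\sigma(t)=1/(1+e^{-t})$. We observe $n$ independent copies $(\bx_i,z_i)$ of $(\bx,z)\in\RR^d\times\{0,1\}$, where $n,d\ge2$ and
\begin{equation}\label{eq:model}
\PP(z=1\mid\bx)=q(\bx^\top\bbeta^*),\qquad q(t):=p+(1-2p)\sigma(t).
\end{equation}
Thus $z$ is a logistic label that has been flipped with a known probability $p\in[0,1/2)$. The case $p=0$ is ordinary logistic regression.

Fix $L>0$, $R>1$ and $\kappa\in[1,\infty]$. For $1\le s\le d$, let $\Theta_s$ be the set of $\bbeta\in\RR^d$ with at most $s$ nonzero entries and $\lone{\bbeta}\le L$. Let $\cP(\kappa)$ be the set of laws of $\bx$ such that
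\begin{equation}\label{eq:class}
\EE\bx=\mathbf 0,\qquad \bI\preceq\bSigma:=\EE\bx\bx^\top\preceq\kappa\bI,\qquad\max_{j}\EE x_j^4\le R.
\end{equation}
The choice $\kappa=1$ gives isotropic designs, and $\kappa=\infty$ removes the upper bound on $\bSigma$. Any other positive lower bound on the eigenvalues can be brought to $1$ by rescaling. The minimax risk is
\[
\fR_n(s,d,\kappa):=\inf_{\widehat\bbeta}\ \sup_{P\in\cP(\kappa),\,\bbeta^*\in\Theta_s}\bigl(\EE\ltwo{\widehat\bbeta-\bbeta^*}^2\bigr)^{1/2}.
\]
Estimators may depend on the parameters that define the model.

We will use the shrinkage estimator of \citet{ZZ21} in its constrained form. Put $N:=n/\log d$ and $\tau:=N^{1/4}$, and obtain $\widetilde\bx_i$ by clipping each entry of $\bx_i$ to $[-\tau,\tau]$. Let $\bar z_i:=(z_i-p)/(1-2p)$, so that $\EE(\bar z_i\mid\bx_i)=\sigma(\bx_i^\top\bbeta^*)$. Define
\begin{equation}\label{eq:shrink}
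\widetilde\bbeta\in\argmin_{\lone{\bbeta}\le L}\widetilde\ell_n(\bbeta),\qquad
\widetilde\ell_n(\bbeta):=\frac1n\sum_{i=1}^n\bigl\{\log(1+e^{\widetilde\bx_i^\top\bbeta})-\bar z_i\widetilde\bx_i^\top\bbeta\bigr\}.
\end{equation}
For $p>0$, this is the corrected loss of \citet{NDR13} evaluated on the shrunk features.

\section{Main results}

\subsection{Notation}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $(L,R,p)$, or on $(L,\theta,K,p)$ in Theorem \ref{thm:exp}, and these parameters are fixed in all limits. We write $[t]_T$ for $t$ clipped to $[-T,T]$, $\bone_G$ for the indicator vector of a set $G$ of coordinates, $\lmax{\cdot}$ for the largest absolute entry, and $\TV$ for total variation distance. Scalar functions act on vectors entrywise. For $\bv\in\RR^n$, let $\emp{\bv}^2=n^{-1}\sum_iv_i^2$. The true logit is $u=\bx^\top\bbeta^*$, and $\bu\in\RR^n$ collects its sample values. The matrix $\widetilde\bX$ has rows $\widetilde\bx_i^\top$. Our results are expressed through
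\[
V:=R-1,\qquad a:=\begin{cases}1,&p=0,\\2,&p>0,\end{cases}\qquad
\Gamma:=aL\Bigl(\frac V2\Bigr)^{1/2},\qquad r_n:=\frac{aL^2V^{1/2}}{\log n}.
\]
The exponent $a$ appears because a label with logit $t$ carries Fisher information of order $e^{-a|t|}$ about $t$. Logits of the same sign beyond $T_n:=a^{-1}\log n$ are therefore essentially indistinguishable from $n$ observations. We call such logits saturated.

\subsection{Lower bounds}

All our lower bounds come from one family of designs. Take disjoint blocks $G_1,\ldots,G_m$ of coordinates, each of even size $k$. Take also a probability $\omega\in(0,1/k]$ and a bounded centered random vector $\bw\in\RR^m$. Generate $\bx$ as follows.
\begin{itemize}
\item With probability $\omega$, the observation is \emph{rare}: $x_j=w_g$ for all $j\in G_g$ and all $g$.
\item Otherwise it is \emph{ordinary}: $\bx_{G_g}=\rho\bzeta_g$, where $\rho^2=(1-1/k)/(1-\omega)$ and the $\bzeta_g$ are independent and uniform on the vectors in $\{-1,1\}^k$ that sum to zero.
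\end{itemize}
Coordinates outside the blocks are independent random signs. The point of the construction is that every block sum vanishes on ordinary observations.

\begin{lem}\label{lem:design}
This design is centered. In the orthonormal basis $(k^{-1/2}\bone_{G_g})_{g\le m}$, the matrix $\bSigma$ acts as $\omega k\,\EE\bw\bw^\top$ on the span of the block indicators. It acts as the identity on the orthogonal complement. For every nonnegative nondecreasing $F$ and every $j$,
\[
\EE F(|x_j|)\le F(1)+\omega\max_g\EE F(|w_g|).
\]
\end{lem}

For $M\ge1$, let $P_{k,M}$ be the design with $m=2$, $\omega=1/(kM^2)$ and $\bw=M(\varepsilon_1,\varepsilon_2)^\top$, where $\varepsilon_1,\varepsilon_2$ are independent random signs. Lemma \ref{lem:design} gives, for any $\theta>0$,
\begin{equation}\label{eq:moments}
\bSigma=\bI,\qquad\EE x_j^4\le1+\frac{M^2}k,\qquad\EE e^{\theta|x_j|}\le e^\theta+\frac{e^{\theta M}}{kM^2}.
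\end{equation}
Pick $j_0\in G_1$, split $G_2$ into equal halves $G_2^+$ and $G_2^-$, and for $0<\eta\le L/4$ set
\[
\bbeta^\pm:=(L-\eta)\bone_{\{j_0\}}\pm\frac{2\eta}k\bone_{G_2^\pm}.
\]
These two vectors give different logits only on rare observations. On exactly those observations, feature $j_0$ pushes both logits into the same tail of the sigmoid.

\begin{lem}\label{lem:twopoint}
Let $k\ge2$ be even with $k\le2(s-1)$ and $2k\le d$. Then $\bbeta^\pm\in\Theta_s$ and $\ltwo{\bbeta^+-\bbeta^-}=2\eta k^{-1/2}$. The corresponding laws $Q^\pm$ of the sample under the design $P_{k,M}$ satisfy
\begin{equation}\label{eq:tv}
\TV(Q^+,Q^-)^2\le Cn\eta^2k^{-1}e^{-aM(L-2\eta)}.
\end{equation}
For a suitable $\eta$, every estimator has Euclidean error at least $c\min\{n^{-1/2}e^{aLM/2},M^{-1}k^{-1/2}\}$ with probability at least $1/3$ under one of $Q^\pm$. The constants depend only on $L$ and $p$.
\end{lem}

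By \eqref{eq:moments}, the fourth moment condition allows $M$ to be as large as $(Vk)^{1/2}$. This leads to our first theorem.

\begin{thm}\label{thm:lower}
Let $d\ge4s$. In each of the following cases there is an isotropic design $P\in\cP(1)$ such that every estimator, even one that knows $P$, satisfies
$\sup_{\bbeta^*\in\Theta_s}\PP(\ltwo{\widehat\bbeta-\bbeta^*}\ge\delta)\ge1/3$:
\begin{enumerate}
\item[(i)] $s\ge C$ and $\delta=c\min\{n^{-1/2}e^{\Gamma\sqrt s},\,s^{-1}\}$;
\item[(ii)] $n\ge C$, $s\ge(\Gamma^{-1}\log n)^2+2$ and $\delta=r_n/9$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:false}
Theorem \ref{thm:lower} contradicts Theorem 2 of \citet{ZZ21}; we follow the numbering of the arXiv version. Take $p=0$, $d=n$ and the smallest $s$ allowed in (ii). The design is centered and isotropic, $\EE x_j^2x_l^2\le R$ for all $j,l$, the responses are bounded and uncorrupted, $\lone{\bbeta^*}\le L$, and $s^2\log d/n\to0$. The logistic link meets their conditions, so all their hypotheses hold with fixed constants. Their conclusion is an error of $O\{(\log^3n/n)^{1/2}\}$ with probability tending to one, whereas the error is at least $c/\log n$ with probability at least $1/3$.
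\end{rem}

\begin{rem}
The proof of their Lemma 3, on restricted strong convexity, bounds $\EE(\bv^\top\bx)^4$ by $R\ltwo{\bv}^4$. The hypotheses give only $R\lone{\bv}^4$. Under $P_{k,M}$ with $M^2=Vk$, the unit vector $\bv=k^{-1/2}\bone_{G_2}$ has $\EE(\bv^\top\bx)^4=Vk^2$. Our example does not affect their low-dimensional results, which assume fourth moments in all directions. Nor does it apply to linear regression, where the curvature does not depend on the linear predictor.
\end{rem}

\subsection{Sparse regime}

We now show that the constant $\Gamma$ cannot be increased. The following lemma says that the construction above is extremal. One unit of each fourth moment is needed to give the feature unit variance, and only the remaining $V=R-1$ is available on observations with large logits.

\begin{lem}\label{lem:tail}
Let $P\in\cP(\infty)$, $\lone{\bbeta^*}\le L$, $T>0$ and $V_T:=V+2RL^2/T^2$. For every $\bv\in\RR^d$,
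\[
\EE\bigl(u^41_{\{|u|>T\}}\bigr)\le L^4V_T,\qquad
\EE\bigl\{(\bv^\top\bx)^21_{\{|u|>T\}}\bigr\}\le\frac{L^2V_T}{T^2}\lone{\bv}^2.
\]
\end{lem}

Let $\cN$ be the finite set of vectors in $\Theta_s$ whose entries are integer multiples of $s^{-1}(nd)^{-2}$. Let $\widehat\bbeta_{\cN}$ maximize the likelihood of model \eqref{eq:model} over $\cN$.

\begin{thm}\label{thm:sparse}
For all $P\in\cP(\infty)$ and $\bbeta^*\in\Theta_s$,
\[
\bigl(\EE\ltwo{\widehat\bbeta_{\cN}-\bbeta^*}^2\bigr)^{1/2}\le Ce^{\Gamma\sqrt s}\Bigl\{\frac{s^3\log(nd)}n\Bigr\}^{1/2}.
\]
\end{thm}

Theorem \ref{thm:lower}(i), Theorem \ref{thm:sparse} and the trivial bound $\fR_n\le L$ immediately give the following transition.

\begin{cor}\label{cor:phase}
Suppose that $s/\log^2n\to\alpha\in(0,\infty)$, $d\ge4s$ and $\log d=n^{o(1)}$. For every $\kappa\in[1,\infty]$,
\[
\fR_n(s,d,\kappa)=n^{-\max\{1/2-\Gamma\sqrt\alpha,\,0\}+o(1)}.
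\]
\end{cor}

\subsection{Saturated regime}

Once the exponent in Corollary \ref{cor:phase} reaches zero, no polynomial rate is possible. Consistency survives because of the $\ell_1$-constraint, and it needs no sparsity.

\begin{thm}\label{thm:shrink}
Let $n\ge2\log d$. For all $P\in\cP(\infty)$ and $\lone{\bbeta^*}\le L$, the estimator \eqref{eq:shrink} satisfies
\[
\bigl(\EE\ltwo{\widetilde\bbeta-\bbeta^*}^2\bigr)^{1/2}\le\frac C{\log(n/\log d)}.
\]
\end{thm}

Elementwise shrinkage is thus rate optimal in the setting of Theorem \ref{thm:lower}(ii), provided that, say, $\log d\le n^{1/2}$. To obtain the optimal constant we add a second step. The data reveal that a logit exceeds a level $T\approx T_n$ but not by how much. We replace each such logit by the best worst-case guess, which turns out to be about $1.207\,T$, and regress the result on the shrunk features. Put
\[
c_*:=\frac{\sqrt2-1}2,\qquad\nu:=1+c_*=\frac{\sqrt2+1}2.
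\]
Let $\psi_T$ be the odd continuous function that equals $t$ on $[0,T-1]$, equals $\nu T$ on $[T,\infty)$ and is affine on $[T-1,T]$. Choose the pilot logits $\widehat\bu$ and the level $T$ by
\begin{equation}\label{eq:pilot}
\begin{aligned}
&\widehat u_i=\widetilde\bx_i^\top\widetilde\bbeta,&&T=\tfrac12\log N-5\log\log n&&\text{if }p>0,\\
&\widehat u_i=\bx_i^\top\widehat\bbeta_{\cN},&&T=\log\frac n{s\log(nd)}-5\log\log n&&\text{if }p=0.
\end{aligned}
\end{equation}
The refitted estimator is
\begin{equation}\label{eq:refit}
\check\bbeta\in\argmin_{\lone{\bbeta}\le L}\emp{\psi_T(\widehat\bu)-\widetilde\bX\bbeta}.
\end{equation}

\begin{thm}\label{thm:exact}
Suppose that $s\le d$, $s/\log^2n\to\infty$ and $\log d=n^{o(1)}$. If $p=0$, suppose also that $s=n^{o(1)}$. For every $\kappa\in[1,\infty]$,
\[
\{1/8-o(1)\}\,r_n\le\fR_n(s,d,\kappa)\le\{c_*+o(1)\}\,r_n,
\]
and $\check\bbeta$ achieves the upper bound. If $\kappa\ge1+6m$ for a fixed integer $m\ge2$, then $1/8$ can be replaced by $c_*(1-1/m)^{1/2}$. In particular,
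\[
\fR_n(s,d,\infty)=\{1+o(1)\}\,\frac{\sqrt2-1}2\cdot\frac{aL^2(R-1)^{1/2}}{\log n}.
\]
\end{thm}

\begin{rem}
\citet{ZZ21} argued that heavy-tailed features make label corruption more harmful. Theorem \ref{thm:exact} gives an exact form of this effect. When $\kappa=\infty$, $s\gg\log^2n$ and $s\log d=n^{o(1)}$, every fixed $p\in(0,1/2)$ doubles the asymptotic minimax risk, however small $p$ is. The reason is that mislabeling halves the range of logits that can be resolved. For $p>0$ the estimator $\check\bbeta$ consists of two convex programs, and the theorem allows $s=d$.
\end{rem}

\subsection{Exponential tails}

One might hope to restore the usual rate by assuming more coordinatewise moments. The next theorem shows that even sub-exponential marginals need not suffice, and it locates the threshold. Fix $\theta>0$ and $K>e^\theta$. Let $\cE$ be the set of centered designs with $\bSigma\succeq\bI$ and $\max_j\EE e^{\theta|x_j|}\le K$.

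\begin{thm}\label{thm:exp}
\begin{enumerate}
\item[(i)] Suppose that $\theta>aL$ and $n\ge Cs^{11}\log d$. There is an estimator such that, for all $P\in\cE$ and $\bbeta^*\in\Theta_s$,
\[
\PP\Bigl\{\ltwo{\widehat\bbeta-\bbeta^*}>C\Bigl(\frac{s\log d}n\Bigr)^{1/2}\Bigr\}\le\frac1d.
\]
\item[(ii)] Suppose that $\theta\le aL$, $s\ge C$, $d\ge4s$ and $n\ge s^C$. There is an isotropic $P\in\cE$ such that every estimator satisfies
\[
\sup_{\bbeta^*\in\Theta_s}\PP\Bigl\{\ltwo{\widehat\bbeta-\bbeta^*}\ge c\,\frac{(s\log^2s)^{aL/(2\theta)}}{n^{1/2}}\Bigr\}\ge\frac13.
\]
\end{enumerate}
\end{thm}

With $d=4s\to\infty$, the bound in (ii) exceeds every constant multiple of $(s\log d/n)^{1/2}$. A guarantee of the form (i) therefore holds if and only if $\theta>aL$, and increasing the required sample size does not move this threshold.

\begin{rem}
We do not determine the exact constant in Theorem \ref{thm:exact} for finite $\kappa$, or for $p=0$ with $s$ polynomial in $n$. We have not optimized the powers of $s$ in Theorems \ref{thm:sparse} and \ref{thm:exp}(i). The estimators that use $\widehat\bbeta_{\cN}$, including the one in Theorem \ref{thm:exp}(i), search over supports and are not claimed to be computationally efficient.
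\end{rem}

\section{A numerical example}

The obstruction is already severe at moderate sparsity. Take $p=0$, $L=3$, $s=51$ and $d=1000$, and use $P_{k,M}$ with $k=100$, $M^2=200$ and $\eta=3/4$. The features are uncorrelated, have unit variance and are bounded by $14.2$. Their fourth moments are at most $3$, the Gaussian value.

A rare observation has probability $\omega=5\times10^{-5}$. On it, the logits under $\bbeta^\pm$ have the same sign and exceed $21.2$ in absolute value. Hence $\TV(Q^+,Q^-)\le n\omega e^{-21.2}<1/3$ for all $n\le10^{13}$. With $10^{13}$ observations, every estimator still errs by at least $\eta k^{-1/2}=0.075$ with probability at least $1/3$ under one of the two models. At this sample size, $(s\log d/n)^{1/2}$ is about $6\times10^{-6}$.

\section{Technical lemmas and proofs}

Let $f_t(z)=q(t)^z\{1-q(t)\}^{1-z}$. We use the squared Hellinger distances
\[
h(t,t'):=1-\sum_{z\in\{0,1\}}\{f_t(z)f_{t'}(z)\}^{1/2},\qquad H(\bbeta,\bbeta'):=\EE h(\bx^\top\bbeta,\bx^\top\bbeta'),
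\]
and we write $H_n$ for the version of $H$ that averages over $\bx_1,\ldots,\bx_n$. If $Q$ and $Q'$ are the laws of the sample under $\bbeta$ and $\bbeta'$ with a common design, then Le Cam's inequality gives
\begin{equation}\label{eq:lecam}
\TV(Q,Q')^2\le1-\{1-H(\bbeta,\bbeta')\}^{2n}\le2nH(\bbeta,\bbeta').
\end{equation}
We also use two elementary facts without further comment. By Minkowski's inequality, $\EE(\bv^\top\bx)^4\le R\lone{\bv}^4$. A difference $\bDelta$ of two elements of $\Theta_s$ satisfies $\lone{\bDelta}\le2L$ and $\lone{\bDelta}^2\le2s\ltwo{\bDelta}^2$.

\begin{lem}\label{lem:scalar}
For all $T>0$ and $t,t'\in\RR$,
\begin{equation}\label{eq:hlow}
h(t,t')\ge ce^{-aT}([t]_T-[t']_T)^2.
\end{equation}
If $t,t'\ge T$ or $t,t'\le-T$, then
\begin{equation}\label{eq:hup}
h(t,t')\le Ce^{-aT}\min\{(t-t')^2,1\}.
\end{equation}
The constants depend only on $p$. Moreover, $t\mapsto\log f_t(z)$ is $1$-Lipschitz.
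\end{lem}

\begin{proof}
Write $q=\sin^2\varphi$ with $\varphi\in(0,\pi/2)$. Then $h(t,t')=1-\cos\{\varphi(t)-\varphi(t')\}$, which is within absolute constant factors of $\{\varphi(t)-\varphi(t')\}^2$. We have
\[
\varphi'=\frac{(1-2p)\sigma'}{2\{q(1-q)\}^{1/2}},\qquad\tfrac14e^{-|t|}\le\sigma'(t)\le e^{-|t|}.
\]
If $p=0$, then $q(1-q)=\sigma'$. If $p>0$, then $p(1-p)\le q(1-q)\le1/4$. In both cases $ce^{-a|t|/2}\le\varphi'(t)\le Ce^{-a|t|/2}$, and integration gives \eqref{eq:hlow} and \eqref{eq:hup}. The last claim follows from $0\le q'\le\min(q,1-q)$.
\end{proof}

The next lemma is the classical Hellinger bound for the MLE over a finite set, as in \citet{BC91}. We include the proof because we need both its population and empirical forms.

\begin{lem}\label{lem:mle}
Suppose that $\max_j\EE x_j^4\le R$ and $\bbeta^*\in\Theta_s$. With probability at least $1-2/(nd)$, both $H(\widehat\bbeta_{\cN},\bbeta^*)$ and $H_n(\widehat\bbeta_{\cN},\bbeta^*)$ are at most $Cs\log(nd)/n$. Their expectations obey a bound of the same form.
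\end{lem}

\begin{proof}
Let $\Lambda(\bbeta)=\sum_i\log\{f_{\bx_i^\top\bbeta}(z_i)/f_{u_i}(z_i)\}$. For fixed $\bbeta$,
\[
\EE\{e^{\Lambda(\bbeta)/2}\mid\bx_1,\ldots,\bx_n\}=\prod_i\{1-h(\bx_i^\top\bbeta,u_i)\}\le e^{-nH_n(\bbeta,\bbeta^*)},
\]
and the expectation of the product is at most $e^{-nH(\bbeta,\bbeta^*)}$. Therefore
\[
\EE\sum_{\bbeta\in\cN}e^{\Lambda(\bbeta)/2}\bigl\{e^{nH(\bbeta,\bbeta^*)}+e^{nH_n(\bbeta,\bbeta^*)}\bigr\}\le2|\cN|.
\]
By Markov's inequality, with probability at least $1-1/(nd)$,
\[
n\max\{H(\widehat\bbeta_{\cN},\bbeta^*),H_n(\widehat\bbeta_{\cN},\bbeta^*)\}\le\log(2nd|\cN|)-\Lambda(\widehat\bbeta_{\cN})/2.
\]
Rounding $\bbeta^*$ toward zero gives $\bbeta^\circ\in\cN$ with $\lone{\bbeta^\circ-\bbeta^*}\le(nd)^{-2}$. The Lipschitz property in Lemma \ref{lem:scalar} yields $\EE|\Lambda(\bbeta^\circ)|\le R^{1/4}/(nd)$. Hence $\Lambda(\widehat\bbeta_{\cN})\ge\Lambda(\bbeta^\circ)\ge-R^{1/4}$ with probability at least $1-1/(nd)$. Since $|\cN|\le d^s\{2Ls(nd)^2+1\}^s$, the first claim follows. The second follows because $H,H_n\le1$.
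\end{proof}

\begin{lem}\label{lem:modulus}
Suppose that $\max_j\EE x_j^4\le R$. Let $\bbeta,\bbeta^*\in\Theta_s$, $\bDelta=\bbeta-\bbeta^*$ and $W=\bx^\top\bDelta$. If $\EE(W^21_{\{|u|\le T\}})\ge\gamma\ltwo{\bDelta}^2$ for some $T>0$ and $\gamma\in(0,1]$, then
\[
\ltwo{\bDelta}^2\le Cs\gamma^{-2}e^{aT}H(\bbeta,\bbeta^*).
\]
\end{lem}

\begin{proof}
On $\{|u|\le T\}$, inequality \eqref{eq:hlow} at level $T+1$ gives $h(u+W,u)\ge ce^{-aT}\min(W^2,1)$. For $0<\lambda\le1$ we have $\min(W^2,1)\ge\lambda W^2-\lambda^2W^4$. Also $\EE W^4\le R\lone{\bDelta}^4\le8RL^2s\ltwo{\bDelta}^2$. Thus
\[
H(\bbeta,\bbeta^*)\ge ce^{-aT}(\lambda\gamma-8RL^2s\lambda^2)\ltwo{\bDelta}^2.
\]
With $\lambda=\gamma/\{s(1+16RL^2)\}$, the factor in parentheses is at least $\lambda\gamma/2$.
\end{proof}

The first two bounds below are versions in expectation of standard shrinkage estimates \citep{FWZ21,ZZ21}. Write $\widetilde\bSigma_n=\widetilde\bX^\top\widetilde\bX/n$ and $\widetilde\bu=\widetilde\bX\bbeta^*$.

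\begin{lem}\label{lem:shrunk}
Let $N\ge2$, $P\in\cP(\infty)$ and $\lone{\bbeta^*}\le L$. Each of
\[
\EE\lmax{\widetilde\bSigma_n-\bSigma},\qquad\EE\lmax{\nabla\widetilde\ell_n(\bbeta^*)},\qquad\EE\emp{\bu-\widetilde\bu}^2
\]
is at most $CN^{-1/2}$, and $\EE\max_jn^{-1}\sum_i\widetilde x_{ij}^4\le C$. Moreover, for all $T>0$,
\begin{equation}\label{eq:clip}
\EE\emp{[\widetilde\bX\widetilde\bbeta]_T-[\widetilde\bu]_T}^2\le Ce^TN^{-1/2}.
\end{equation}
\end{lem}

\begin{proof}
Since $|x_j-\widetilde x_j|\le|x_j|^3/\tau^2$, H\"older's inequality gives $\EE(|x_j-\widetilde x_j||x_l|)\le R/\tau^2$ for all $j,l$. It follows that $\lmax{\EE\widetilde\bSigma_n-\bSigma}\le2R/\tau^2$ and $\EE\emp{\bu-\widetilde\bu}^2\le L^2R/\tau^2$. It also follows that the $j$th entry of $\EE\nabla\widetilde\ell_n(\bbeta^*)$, which is $\EE[\{\sigma(\widetilde u)-\sigma(u)\}\widetilde x_j]$, is at most $LR/\tau^2$ in absolute value. Recall that $\tau^2=N^{1/2}$.

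For the fluctuations we use Bernstein's maximal inequality \citep[Corollary 2.6 and Theorem 2.10]{BLM13}. Given $J$ averages, each of $n$ i.i.d.\ variables bounded in absolute value by $b$ and with variance at most $v$, the expected largest deviation from the means is at most $C[\{v\log(2J)/n\}^{1/2}+b\log(2J)/n]$. Here $J\le d^2$. The variables $\widetilde x_j\widetilde x_l$, $\{\sigma(\widetilde u)-\bar z\}\widetilde x_j$ and $\widetilde x_j^4$ admit $(b,v)=(\tau^2,R)$, $(C\tau,C)$ and $(\tau^4,R\tau^4)$, respectively. This proves the first four bounds.

By first-order optimality, $\nabla\widetilde\ell_n(\widetilde\bbeta)^\top(\widetilde\bbeta-\bbeta^*)\le0$. Hence
\[
\frac1n\sum_i\{\sigma(\widetilde\bx_i^\top\widetilde\bbeta)-\sigma(\widetilde u_i)\}(\widetilde\bx_i^\top\widetilde\bbeta-\widetilde u_i)\le2L\lmax{\nabla\widetilde\ell_n(\bbeta^*)}.
\]
Since $\{\sigma(t)-\sigma(t')\}(t-t')\ge\frac14e^{-T}([t]_T-[t']_T)^2$, taking expectations gives \eqref{eq:clip}.
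\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:design}]
The design is centered because $\bw$ and the $\bzeta_g$ are. By exchangeability and the zero-sum constraint, $\EE\bzeta_g\bzeta_g^\top=\frac k{k-1}(\bI-\bone\bone^\top/k)$. As $(1-\omega)\rho^2=(k-1)/k$, the ordinary observations contribute to $\bSigma$ the orthogonal projection onto the zero-sum vectors of each block. The rare observations contribute $\omega\sum_{g,g'}\EE(w_gw_{g'})\bone_{G_g}\bone_{G_{g'}}^\top$, and the remaining coordinates contribute an identity block. The moment bound holds because $\omega\le1/k$ implies $\rho\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:twopoint}]
Each of $\bbeta^\pm$ has $1+k/2\le s$ nonzero entries and $\ell_1$-norm $L$. Their difference is $(2\eta/k)\bone_{G_2}$, which has the stated norm and is orthogonal to every ordinary observation. On a rare observation,
\[
\bx^\top\bbeta^\pm=M\{(L-\eta)\varepsilon_1\pm\eta\varepsilon_2\}.
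\]
These logits have the same sign, are at least $M(L-2\eta)$ in absolute value, and differ by $2\eta M$. By \eqref{eq:hup}, $H(\bbeta^+,\bbeta^-)\le C\omega\eta^2M^2e^{-aM(L-2\eta)}$. Since $\omega M^2=1/k$, \eqref{eq:lecam} gives \eqref{eq:tv}.

The open balls of radius $\eta k^{-1/2}$ around $\bbeta^\pm$ are disjoint. Thus every estimator satisfies
\begin{equation}\label{eq:test}
\max_\pm Q^\pm\bigl(\ltwo{\widehat\bbeta-\bbeta^\pm}\ge\eta k^{-1/2}\bigr)\ge\{1-\TV(Q^+,Q^-)\}/2.
\end{equation}
Take $\eta=\min\{c_0(k/n)^{1/2}e^{aLM/2},L/(4M)\}$. Then $2aM\eta\le L$, so the right side of \eqref{eq:tv} is at most $Cc_0^2e^L$. This is at most $1/9$ for small $c_0$, and \eqref{eq:test} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In both parts we take $M=(Vk)^{1/2}$. Then $M\ge1$ once $k$ is large, and $P_{k,M}\in\cP(1)$ by \eqref{eq:moments}. For (i), take $k=2(s-1)$. Then $aLM/2=\Gamma(s-1)^{1/2}\ge\Gamma\sqrt s-\Gamma$ and $Mk^{1/2}\le2V^{1/2}s$, so Lemma \ref{lem:twopoint} gives the claim.

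For (ii), take $\eta=L/4$, and let $k$ be the smallest even integer that is at least $4T_n^2/(L^2V)=2(\Gamma^{-1}\log n)^2$. The assumption on $s$ gives $k\le2(s-1)$. Also $aM(L-2\eta)=aML/2\ge\log n$. By \eqref{eq:tv}, as $n\to\infty$,
\begin{equation}\label{eq:iso}
\TV(Q^+,Q^-)^2\le C/k\to0,\qquad\eta k^{-1/2}=\{1/8-o(1)\}\,r_n.
\end{equation}
Now apply \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $A=\{|u|>T\}$. By the Cauchy--Schwarz inequality, $\EE(x_j^21_A)\le\EE(x_j^2u^2)/T^2\le RL^2/T^2$. Using $x_j^4\ge2x_j^2-1$ and $\EE x_j^2\ge1$, we get
\[
\EE(x_j^41_{A^c})\ge2(1-RL^2/T^2)-1.
\]
Hence $\EE(x_j^41_A)\le V_T$ for all $j$. Minkowski's inequality gives $\EE\{(\bv^\top\bx)^41_A\}\le V_T\lone{\bv}^4$, which contains the first claim. The second follows by applying the Cauchy--Schwarz inequality to the right side of $\EE\{(\bv^\top\bx)^21_A\}\le T^{-2}\EE\{(\bv^\top\bx)^2u^21_A\}$.
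\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $B=4RL^2/V$ and $T^2=2sL^2V+B\sqrt s$. Then
\[
2sL^2V_T=2sL^2V+\frac{4sRL^4}{T^2}\le2sL^2V+\frac B2\le T^2-\frac{B\sqrt s}2.
\]
Fix $\bbeta\in\Theta_s$ and let $\bDelta=\bbeta-\bbeta^*$. By $\bSigma\succeq\bI$ and Lemma \ref{lem:tail},
\[
\EE\{(\bx^\top\bDelta)^21_{\{|u|\le T\}}\}\ge\Bigl(1-\frac{2sL^2V_T}{T^2}\Bigr)\ltwo{\bDelta}^2\ge\frac{B\sqrt s}{2T^2}\ltwo{\bDelta}^2\ge\frac c{\sqrt s}\ltwo{\bDelta}^2.
\]
Moreover $T\le L(2sV)^{1/2}+C$, so $e^{aT}\le Ce^{2\Gamma\sqrt s}$. Lemma \ref{lem:modulus} now gives
\[
\ltwo{\bbeta-\bbeta^*}^2\le Cs^2e^{2\Gamma\sqrt s}H(\bbeta,\bbeta^*)\qquad\text{for all }\bbeta\in\Theta_s.
\]
Substitute $\widehat\bbeta_{\cN}$ and apply Lemma \ref{lem:mle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shrink}]
For every $\bbeta$ with $\lone{\bbeta}\le L$, the bound $\bSigma\succeq\bI$ gives
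\begin{equation}\label{eq:transfer}
\ltwo{\bbeta-\bbeta^*}^2\le\emp{\widetilde\bX\bbeta-\widetilde\bu}^2+4L^2\lmax{\widetilde\bSigma_n-\bSigma}.
\end{equation}
Since $|t-[t]_T|\le t^2/T$, every such $\bbeta$ also satisfies
\[
\emp{\widetilde\bX\bbeta-[\widetilde\bX\bbeta]_T}^2\le\frac{L^4}{T^2}\max_j\frac1n\sum_i\widetilde x_{ij}^4.
\]
Apply this to $\widetilde\bbeta$ and to $\bbeta^*$. The triangle inequality, \eqref{eq:transfer} and Lemma \ref{lem:shrunk} then give $\EE\ltwo{\widetilde\bbeta-\bbeta^*}^2\le C(e^TN^{-1/2}+T^{-2})$. Take $T=\frac14\log N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Both directions rest on the inequality
\begin{equation}\label{eq:extremal}
|t-\nu|\le c_*t^2\quad\text{for }t\ge1,\qquad\text{with equality at }t=1\text{ and }t=2\nu.
\end{equation}
For $1\le t\le\nu$ it holds because $\nu-t\le\nu-1=c_*$. For $t\ge\nu$ it holds because $4c_*\nu=1$, so that $c_*t^2-t+\nu=c_*(t-2\nu)^2$.

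\medskip\noindent\underline{\emph{Upper bound.}}
Under the hypotheses, $N=n^{1-o(1)}$ and the level in \eqref{eq:pilot} satisfies $T/T_n\to1$. We may assume $T\ge2$. Uniformly over $\cP(\infty)$ and $\Theta_s$,
\begin{equation}\label{eq:pilotbound}
\EE\emp{[\widehat\bu]_T-[\bu]_T}^2\le C(\log n)^{-5}.
\end{equation}
For $p>0$ this follows from Lemma \ref{lem:shrunk}. For $p=0$ it follows from \eqref{eq:hlow} and the bound on $\EE H_n$ in Lemma \ref{lem:mle}.

The function $\psi_T$ satisfies $\psi_T(t)=\psi_T([t]_T)$ and has Lipschitz constant $1+c_*T\le T$. It also satisfies
\begin{equation}\label{eq:psi}
|\psi_T(t)-t|\le\frac{c_*t^2}T1_{\{|t|>T-1\}}.
\end{equation}
For $|t|\ge T$, this is \eqref{eq:extremal} applied to $|t|/T$. For $|t|=T-y$ with $0\le y<1$, the left side is $c_*T(1-y)\le c_*(T-2y)\le c_*t^2/T$.

The vector $\widetilde\bX\check\bbeta$ is the projection of $\psi_T(\widehat\bu)$ onto a closed convex set that contains $\widetilde\bu$. Therefore
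\begin{align*}
\emp{\widetilde\bX\check\bbeta-\widetilde\bu}&\le\emp{\psi_T(\widehat\bu)-\widetilde\bu}\\
&\le\underbrace{T\emp{[\widehat\bu]_T-[\bu]_T}}_{I_1}+\underbrace{\emp{\psi_T(\bu)-\bu}}_{I_2}+\underbrace{\emp{\bu-\widetilde\bu}}_{I_3}.
\end{align*}
By \eqref{eq:pilotbound}, $\EE I_1^2\le C(\log n)^{-3}$. By Lemma \ref{lem:shrunk}, $\EE I_3^2\le CN^{-1/2}$. Both are $o(r_n^2)$. By \eqref{eq:psi} and Lemma \ref{lem:tail},
\[
\EE I_2^2\le c_*^2L^4V_{T-1}/T^2=\{c_*^2+o(1)\}\,r_n^2.
\]
Minkowski's inequality, \eqref{eq:transfer} and Lemma \ref{lem:shrunk} complete the upper bound.

\medskip\noindent\underline{\emph{Lower bounds.}}
Suppose that $\bbeta^1,\ldots,\bbeta^m$ have average $\bar\bbeta$ and induce laws $Q_1,\ldots,Q_m$ with $\TV(Q_g,Q_1)\le\epsilon$ for all $g$. The measure $\min_gQ_g$ has mass at least $1-m\epsilon$. Integrating the average loss against it gives
\begin{equation}\label{eq:radius}
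\max_g\EE_{Q_g}\ltwo{\widehat\bbeta-\bbeta^g}^2\ge(1-m\epsilon)\frac1m\sum_{g=1}^m\ltwo{\bbeta^g-\bar\bbeta}^2.
\end{equation}
The construction in \eqref{eq:iso} uses $O(\log^2n)$ block coordinates, so it is available here for large $n$. Together with \eqref{eq:radius}, it gives the constant $1/8$ for every $\kappa\ge1$.

Now fix $m\ge2$. Let $\xi_1,\ldots,\xi_m$ be i.i.d.\ on $\{1,2\nu\}$ with mean $\nu$. Then $\var(\xi_g)=(\nu-1)(2\nu-\nu)=1/4$. Both atoms give equality in \eqref{eq:extremal}, so $c_*^2\EE\xi_g^4=1/4$. Let $\varepsilon$ be an independent random sign, and use the block design with
\[
w_g=\varepsilon M\xi_g,\qquad M=c_*(Vk)^{1/2},\qquad\omega=\frac4{kM^2},
\]
where $k$ is the smallest even integer for which $LM\ge T_n$. For large $n$ we have $\omega\le1/k$ and $mk\le s\le d$. Also
\[
\omega k\,\EE\bw\bw^\top=\bI+4\nu^2\bone\bone^\top,\qquad\omega\,\EE w_g^4=\frac{M^2}{kc_*^2}=V.
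\]
Since $4\nu^2=3+2\sqrt2<6$, Lemma \ref{lem:design} shows that the design belongs to $\cP(1+6m)$.

Take $\bbeta^g=(L/k)\bone_{G_g}\in\Theta_s$. All $m$ logits vanish on ordinary observations. On rare observations they equal $\varepsilon LM\xi_g$, so they have a common sign and are at least $T_n$ in absolute value. By \eqref{eq:lecam} and \eqref{eq:hup},
\[
\TV(Q_g,Q_1)^2\le Cn\omega e^{-aT_n}=C\omega\to0.
\]
Finally, $\ltwo{\bbeta^g-\bar\bbeta}^2=(1-1/m)L^2/k$ and $Lk^{-1/2}=\{c_*-o(1)\}r_n$. Thus \eqref{eq:radius} gives the constant $c_*(1-1/m)^{1/2}$. For $\kappa=\infty$, let $m\to\infty$ after $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
We start with (ii). Take $k=2(s-1)$ and define $M$ by
\[
e^{\theta M}=\theta^{-2}(K-e^\theta)\,k\log^2k.
\]
For large $s$ we have $M\ge1$ and $\theta M\ge\log k$, so $P_{k,M}\in\cE$ by \eqref{eq:moments}. Also $e^{aLM/2}\ge c(s\log^2s)^{aL/(2\theta)}$. For $n\ge s^C$, the minimum in Lemma \ref{lem:twopoint} equals its first term. This proves (ii).

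For (i), note that every design in $\cE$ has fourth moments at most $R:=24K/\theta^4$. By convexity,
\begin{equation}\label{eq:convex}
\EE\exp\Bigl(\sum_jv_j|x_j|\Bigr)\le K\qquad\text{whenever }v_j\ge0\text{ and }\sum_jv_j\le\theta.
\end{equation}
Put $\epsilon=(\theta-aL)/4>0$ and split the sample into two halves.

\medskip\noindent\underline{\emph{Pilot estimate.}}
Compute $\widehat\bbeta_{\cN}$ on the first half. Let $T=(L/\theta)\log(16RKs^2)$. By \eqref{eq:convex}, $\PP(|u|>T)\le Ke^{-\theta T/L}=1/(16Rs^2)$. For any difference $\bDelta$ of elements of $\Theta_s$, the Cauchy--Schwarz inequality gives
\[
\EE\{(\bx^\top\bDelta)^21_{\{|u|>T\}}\}\le2sR^{1/2}\ltwo{\bDelta}^2\,\PP(|u|>T)^{1/2}\le\ltwo{\bDelta}^2/2.
\]
Thus Lemma \ref{lem:modulus} applies with $\gamma=1/2$, and $e^{aT}\le Cs^2$ because $aL<\theta$. Let $\delta=\lone{\widehat\bbeta_{\cN}-\bbeta^*}$. By Lemma \ref{lem:mle}, with probability at least $1-1/(2d)$,
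\[
\delta^2\le\frac{Cs^5\log(nd)}n\le\frac{Cs^5\log N}N.
\]
When $N/s^{11}$ exceeds a large constant, this implies $\delta^2\le N^{-1/2}$ and $\delta\le\epsilon$. From now on we condition on a first half for which these two inequalities hold.

\medskip\noindent\underline{\emph{Linearization.}}
For a new observation, let $\widehat u=\bx^\top\widehat\bbeta_{\cN}$ and $D=u-\widehat u$. Form the working response of \citet{NW72},
\[
Y:=\widehat u+\frac{\bar z-\sigma(\widehat u)}{\sigma'(\widehat u)}.
\]
The inequality $|\sigma''|\le\sigma'$ \citep{Bac10} implies $\sigma'(t')\le e^{|t-t'|}\sigma'(t)$ for all $t,t'$. Also, $\var(\bar z\mid\bx)$ equals $\sigma'(u)$ if $p=0$ and is at most $C$ if $p>0$. Together with Taylor's theorem, these facts give
\[
|\EE(Y\mid\bx)-u|\le D^2e^{|D|},\qquad\var(Y\mid\bx)\le Ce^{a|u|+2|D|}.
\]
We have $|D|\le\delta U$ for a fixed convex combination $U$ of $|x_1|,\ldots,|x_d|$. Bounding powers by exponentials, we obtain
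\[
|x_j|D^2e^{|D|}\le C\delta^2e^{\epsilon|x_j|+2\epsilon U},\qquad x_j^2\,\EE(Y^2\mid\bx)\le Ce^{\epsilon|x_j|+a|u|+3\epsilon U}.
\]
Since $aL+4\epsilon=\theta$, inequality \eqref{eq:convex} yields
\[
\lmax{\EE(\bx Y)-\bSigma\bbeta^*}\le CN^{-1/2},\qquad\max_j\EE(x_jY)^2\le C.
\]

\medskip\noindent\underline{\emph{Final estimate.}}
Given $n'$ i.i.d.\ variables with variance at most $v$ and $1\le t\le cn'$, the median-of-means estimator has error at most $C(vt/n')^{1/2}$ with probability at least $1-e^{-t}$ \citep[Theorem 2]{LM19}. Apply it on the second half to each $x_jY$ and each $x_jx_l$, with $t=\log(4d^3)$. By a union bound, with probability at least $1-1/(2d)$ the resulting estimates satisfy
\[
\lmax{\widehat\bmu-\bSigma\bbeta^*}+\lmax{\widehat\bSigma-\bSigma}\le CN^{-1/2}.
\]
In the spirit of the Dantzig selector \citep{CT07}, let $\widehat\bbeta$ minimize $\lmax{\widehat\bSigma\bbeta-\widehat\bmu}$ over $\Theta_s$, and put $\bDelta=\widehat\bbeta-\bbeta^*$. Then
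\[
\lmax{\bSigma\bDelta}\le2\lmax{\widehat\bSigma\bbeta^*-\widehat\bmu}+2L\lmax{\widehat\bSigma-\bSigma}\le CN^{-1/2}.
\]
Hence $\ltwo{\bDelta}^2\le\bDelta^\top\bSigma\bDelta\le\lone{\bDelta}\lmax{\bSigma\bDelta}\le C(s/N)^{1/2}\ltwo{\bDelta}$, which proves (i).
\end{proof}

\end{document}
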